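# TWO COUSINS PART WAYS: LASSO, DANTZIG AND HIGHLY CORRELATED PREDICTORS

Claude

*Autonomous unpublished manuscript*

The Lasso (Tibshirani [15]) and the Dantzig selector (Candès and Tao [2]) are commonly treated as statistically interchangeable. Meinshausen, Rocha and Yu [11] gave evidence on both sides of this view. They proved that the two paths coincide when the inverse Gram matrix is diagonally dominant. Yet in their simulations with Gaussian Toeplitz predictors, Dantzig fell behind when the correlation and the signal to noise ratio were both high, and they suggested that there is a regime in which it is systematically worse. We prove that this regime exists and that Dantzig loses the rate of convergence there. Up to logarithms, its error under the best possible tuning is the square root of the Lasso rate.

Consider the linear model

$$Y=X\beta^*+\varepsilon,\tag{1}$$

where the $n\times p$ matrix $X$ has independent $\mathcal N(0,\Sigma/n)$ rows and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. The matrix $\Sigma$ is positive definite with unit diagonal, so each column $X_j$ has expected squared length one. Let $S$ be the support of $\beta^*$, $s=|S|$ and $M=\min_{j\in S}|\beta^*_j|$. Lasso and Dantzig solve, respectively,

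$$\min_\beta\ \tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_1,\tag{2}$$

$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad\|X^T(Y-X\beta)\|_\infty\le\lambda .\tag{3}$$

Unmarked norms are Euclidean, and $\|h\|_\Sigma^2=h^T\Sigma h$. For a solution $\hat\beta$ we put $\hat h=\hat\beta-\beta^*$, so that the MSE on the regression function is $\|X\hat h\|^2/n$. We first place our results among earlier ones. We then prove a lower bound for Dantzig under a general covariance, and finally work out the Toeplitz design.

## 1. Lasso and Dantzig: earlier results and new rates

Bickel, Ritov and Tsybakov [1] showed that the two methods obey parallel bounds under a restricted eigenvalue condition. James, Radchenko and Lv [9] gave further conditions for equality, and Dicker and Lin [5] studied the large-sample behavior of Dantzig. Like [11], Efron, Hastie and Tibshirani [6] found Dantzig less accurate in simulations, whereas the rejoinder in [2] reported comparable performance. Designs on which the Lasso itself is slow are known (Dalalyan, Hebiri and Lederer [4] and Zhang, Wainwright and Jordan [17]). We know of no earlier result separating the prediction rates of (2) and (3) on a Gaussian design.

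The design simulated in [11] has $\Sigma_{ij}=\rho^{|i-j|}$. Its inverse is diagonally dominant for every $\rho<1$, so the two paths would be identical if $X^TX$ were equal to $\Sigma$. Any difference comes from sampling the predictors.

Suppose that the support is random, $p\ge n^3\lceil1/(1-\rho)\rceil$, and $s$ lies between $C\log p$ and $cn/\log^{14}p$. Suppose also that $1-\rho\le(s/n)^{3/2}$ and $M^2(1-\rho)\ge n/s$. Theorems 2 and 3 then give the following, up to powers of $\log p$.

| Method and tuning | MSE |
|---|---|
| Lasso, $\lambda\asymp\sqrt{\log p}$ | at most $s/n$ |
| Dantzig, best $\lambda$ | exactly $\sqrt{s/n}$ |
| Dantzig, any $\lambda\ge\sqrt{2\log p}$ | at least $1$ |

The last line includes the tuning proposed in [2]. The lower bound in the middle line holds simultaneously along the whole path, so it covers cross-validation and every other data-driven choice of $\lambda$. It is also not special to Toeplitz matrices: Theorem 1 proves it for a general class of covariances.

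Throughout, $L=\log p$ and

$$p\ge n,\qquad C_1L\le s\le n/(C_1L^3)\tag{4}$$

for a sufficiently large constant $C_1$. Positive constants $c,C$ may change from line to line and depend only on the constant $C_0$ introduced below. "With high probability" means with probability at least $1-C/n$. We always work on the high probability event

$$\max_j\|X_j\|\le e^{1/L},\qquad\|\varepsilon\|\le2\sqrt n,\qquad\|X^T\varepsilon\|_\infty\le3\sqrt L.\tag{5}$$

## 2. Dantzig: a lower bound along the whole path

*A single pair of predictors.* We begin with an informal picture. Let a relevant predictor $j$ have a companion $j'$ with correlation $1-\tau$. Moving an amount $x$ of the coefficient from $j$ to $j'$ preserves the $\ell_1$-norm and changes the fit by about $x\sqrt\tau$. Lasso pays for this change quadratically.

Dantzig sees the change only through correlations with the predictors. If $\Sigma^{-1}$ is diagonally dominant, these move by at most $x\tau$ in the population. Indeed, $\Sigma(e_j-e_{j'})$ is annihilated by all rows of $\Sigma^{-1}$ other than $j,j'$, so its largest absolute entry lies at $j$ or $j'$. In the sample, chance correlations with the other relevant predictors allow a saving in $\ell_1$-norm of order $x\sqrt{\tau s/n}$, for about half of the pairs. When $\tau\ll s/n$ the saving wins, and a linear program pursues it until some constraint intervenes.

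This suggests the following conditions, for some $\tau>0$.

- **(A)** $\tau\|h_S\|^2\le C_0\|h\|_\Sigma^2$ for all $h$.
- **(B)** Each $j\in S$ has a companion $j'\notin S$, and $\sum_{j\in S}|\Sigma_{ij}-\Sigma_{ij'}|\le C_0\tau$ for all $i$.
- **(C)** Some set $T$ of $q$ indices, $s\le q\le n$, has $\|\Sigma_{TT}\|_{\rm op}\le C_0$.

For example, (A) and (B) hold if each relevant predictor belongs to its own independent pair with correlation $1-\tau>0$, whatever the covariance of the remaining predictors. A condition like (C) is needed because least squares has squared error of order $p$.

*Fitting pure noise.* Let $b_\lambda$ solve (2) with response $\varepsilon$, and put $f_\lambda=Xb_\lambda$ and $\psi(\lambda)=\|f_\lambda\|$. The residual $\varepsilon-f_\lambda$ is the projection of $\varepsilon$ onto $\{r:\|X^Tr\|_\infty\le\lambda\}$. Hence $\psi$ is nonincreasing in $\lambda$ and 1-Lipschitz in $\varepsilon$, and every Dantzig solution has $\|X\hat h\|\ge\psi(\lambda)$. Write

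$$\lambda^-=e^{-1/L}\lambda,\qquad m(\lambda)=E[\psi(\lambda)^2\mid X]+L,\qquad\Lambda=\{e^{k/L}:k\in\mathbb Z\}\cap[\tfrac1{10},4\sqrt L].$$

The next lemma controls sparsity by risk through the degrees of freedom, a device also used by Chetverikov, Liao and Chernozhukov [3].

LEMMA 1. *For all $\lambda>0$, $m(\lambda^-)\le Cm(\lambda)$. With high probability:*

(a) *$cm(\lambda)\le\psi(\lambda)^2+L\le Cm(\lambda)$ for all $\lambda\in\Lambda$;*

(b) *$\psi(\lambda^-)^2\le C(\psi(\lambda)^2+L)$ and $\lambda\|b_\lambda\|_1\le CL(\psi(\lambda)^2+L)$ for all $\lambda\ge1/5$;*

(c) *$\psi(\sqrt{2L})^2\le CL$;*

(d) *under* (C), *$\psi(1/4)^2\ge cq$.*

PROOF. Condition on $X$. The optimality conditions give $\lambda\|b_\lambda\|_1=\langle\varepsilon-f_\lambda,f_\lambda\rangle\le\langle\varepsilon,f_\lambda\rangle$ and

$$\tfrac12\psi(\lambda)^2=\max_b\{\langle\varepsilon,Xb\rangle-\tfrac12\|Xb\|^2-\lambda\|b\|_1\}.$$

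So $\psi^2$ is convex in $\lambda$, with subgradient $-2\|b_\lambda\|_1$.

Let $k$ be the dimension of the span of the columns with $|X_j^T(\varepsilon-f_\lambda)|=\lambda$. This span contains $f_\lambda$, and $E\langle\varepsilon,f_\lambda\rangle=Ek$ for every $X$ (Tibshirani and Taylor [16]). The columns span at most $p^d$ subspaces of dimension $d$. By a union bound, the projection of $\varepsilon$ on each of them has length at most $3\sqrt{dL}+Z$, for a single variable $Z$ with $EZ^2\le2$. Cauchy–Schwarz gives

$$Ek\le\sqrt{m(\lambda)}\,\big(3\sqrt{L\,Ek}+2\big),$$

so $Ek\le CLm(\lambda)$. Thus $-\lambda m'(\lambda)\le CLm(\lambda)$ almost everywhere. Integration proves the first claim.

Part (a) follows from Gaussian concentration and a union bound over $\Lambda$. The first inequality of (b) is trivial if $\lambda^-\ge3\sqrt L$. Otherwise enclose $[\lambda^-,\lambda]$ between two points of $\Lambda$ with ratio $e^{2/L}$, and use (a) and the first claim. The second inequality follows from $2(\lambda-\lambda^-)\|b_\lambda\|_1\le\psi(\lambda^-)^2$.

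At $\lambda=e^{1/L}\sqrt{2L}$, a union bound shows that $\psi(\lambda)=0$ with conditional probability at least $1/2$. Concentration about the median and (b) then give (c).

Finally, with high probability $\|X_T^T\varepsilon\|\ge\sqrt q/2$ and $\|X_T\|_{\rm op}\le3\sqrt{C_0}$. Then $\|X_T^Tf_{1/4}\|\ge\sqrt q/4$, which gives (d). □

*The Dantzig multiplier.* Let $V$ be the value of (3), and let

$$\mathcal L(h,v)=\|\beta^*+h\|_1+\langle Xv,\varepsilon-Xh\rangle-\lambda\|v\|_1.$$

By linear programming duality there is a multiplier $\hat v$ such that every solution satisfies

$$\mathcal L(\hat h,v)\le V\le\mathcal L(h,\hat v)\qquad\text{for all }h,v.\tag{6}$$

In particular,

$$\langle X\hat v,\varepsilon-X\hat h\rangle=\lambda\|\hat v\|_1,\qquad X^TX\hat v\in\partial\|\hat\beta\|_1,\qquad\|X\hat v\|^2\le\|\hat v\|_1.\tag{7}$$

We use Gordon's min–max theorem [8] in the following form. Let $u(v)$ and $\theta(z)$ be continuous vector-valued maps on compact Euclidean sets, and let $\Xi(v,z)$ be continuous. If the matrix $G$ and the vectors $g,g'$ have independent standard normal entries, then for every $t$

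$$\Pr\Big\{\max_v\min_z[\Xi-u^TG\theta]>t\Big\}\le2\Pr\Big\{\max_v\min_z\big[\Xi+\|\theta\|\langle g,u\rangle-\|u\|\langle g',\theta\rangle\big]\ge t\Big\}.\tag{8}$$

No convexity is required. For identity maps this is Theorem II.1(i) of Thrampoulidis, Oymak and Hassibi [14]. The general case follows by applying it to $(u(v),\eta v)$ and $(\theta(z),\eta z)$ and letting $\eta\to0$.

Since $X$ enters $\mathcal L$ quadratically, (8) does not apply to Dantzig directly. We apply it only to the differences between companions, which the constraints hardly see.

PROPOSITION 1. *Assume* (A) *and* (B). *There is a constant $c_0>0$ with the following property. Let $R\ge s$ and $H\ge\sqrt s$ be numbers with*

$$RH^2L\le c_0sn,\qquad R\le c_0sM^2\tau,\qquad\tau H^2\le c_0s^2/n.\tag{9}$$

*Then, with high probability, no $\lambda\ge0$ admits a Dantzig solution and a multiplier with*

$$\|X\hat h\|^2+\|\hat h\|_\Sigma^2\le R,\qquad\|\hat v\|_1\le H\|X\hat v\|.\tag{10}$$

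PROOF. We derive incompatible lower and upper bounds on $V$. Constants are chosen in this order: small $\kappa$, small $\delta\le1/2$, large $A$, small $c_0$.

*Step 1: splitting the design.* Fix a set $J\subseteq S$ with $|J|\ge(1-\delta)s$, a power of two $U\in[1/8,2H]$, and a multiple $\bar\lambda\in[0,6\sqrt n]$ of $1/n$.

Let $D$ have columns $d_j=\operatorname{sign}(\beta^*_j)(e_{j'}-e_j)$, $j\in J$. By (A) and (B), the eigenvalues of $D^T\Sigma D$ lie in $[\tau/C_0,2C_0\tau]$. Put

$$Q=(D^T\Sigma D)^{1/2},\qquad W=XDQ^{-1},\qquad B=\Sigma DQ^{-1},\qquad X^0=X-WB^T.$$

Then $W$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(X^0,\varepsilon)$. Also $X^0D=0$, $B^TD=Q$ and $\|B^Th\|\le\|h\|_\Sigma$.

Call an event *likely* if it fails with probability at most $Ce^{-c_1s}$, where $c_1$ depends only on $C_0$. For small $\delta$ there are at most $n^2e^{c_1s/2}$ triples $(J,U,\bar\lambda)$. By (4), the likely events below therefore hold for all triples at once with high probability. The first of them is

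$$\|W\|_{\rm op}\le2,\qquad\|W^T\varepsilon\|\le3\sqrt s.\tag{11}$$

Define the following compact sets, which depend on neither $W$ nor $\varepsilon$:

$$\mathcal H=\{h:\|h\|_\Sigma\le\sqrt R,\ \|X^0h\|\le3\sqrt R,\ |h_j|\le M/2\text{ for }j\in J\},$$

$$\mathcal V=\{v:U\le\|X^0v\|\le2U,\ \|v\|_1\le4HU,\ \|B^Tv\|\le A^{-1}U\sqrt{s/n}\}.$$

Triples with empty $\mathcal V$ may be ignored.

*Step 2: a pair satisfying* (10) *lies in some $\mathcal H\times\mathcal V$.* Remove from $S$ the indices with $|\hat h_j|>M/2$. By (A) and (9) there are at most $4C_0R/(\tau M^2)\le\delta s/2$ of them.

By (B), $\sum_{j\in S}|d_j^T\Sigma\hat v|\le C_0\tau\|\hat v\|_1$. Remove also the at most $\delta s/2$ indices whose term exceeds $2C_0\tau\|\hat v\|_1/(\delta s)$. For the remaining set $J$,

$$\|B^T\hat v\|^2\le\frac{C\tau\|\hat v\|_1^2}{\delta s}\le\frac{Cc_0}{\delta}\,\frac sn\,\|X\hat v\|^2.$$

Hence $\|X^0\hat v\|$ is within a factor two of $\|X\hat v\|$.

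Since $\hat\beta\ne0$, (5), (7) and (10) give $1/2\le\|X\hat v\|\le H$ and $\lambda\le\|X^T(\varepsilon-X\hat h)\|_\infty\le6\sqrt n$. We can therefore choose $U$ with $\hat v\in\mathcal V$, and $\bar\lambda$ within $1/n$ of $\lambda$. By (11), $\hat h\in\mathcal H$.

*Step 3: the lower bound.* Put $\alpha=A\sqrt R$ and $\gamma=U\sqrt{sR/n}$, and define

$$\mathcal L^0(h,v)=\|\beta^*+h\|_1+\langle X^0v,\varepsilon-X^0h\rangle-\bar\lambda\|v\|_1,$$

$$F(v)=\min_{h\in\mathcal H}\mathcal L^0(h,v),\qquad F^*=\max_{v\in\mathcal V}F(v).$$

Take $h\in\mathcal H$, $v\in\mathcal V$ and $x\in[0,M/2]^J$, and suppose that $\theta=B^Th+Qx$ has $\|\theta\|\le\alpha$. The residual at $h+Dx$ is $r=\varepsilon-X^0h-W\theta$, and

$$\langle Xv,r\rangle=\langle X^0v,\varepsilon-X^0h\rangle-\langle X^0v,W\theta\rangle+\langle B^Tv,W^Tr\rangle.$$

By (11), $\|W^Tr\|\le3\sqrt s+6\sqrt R+4\alpha\le5\alpha$, so the last term is at most $5\gamma$ in absolute value. Replacing $\lambda$ by $\bar\lambda$ costs at most $4HU/n\le\gamma$. Moreover $\|\beta^*+h+Dx\|_1\le\|\beta^*+h\|_1$, since coordinate $j$ loses $x_j$ in absolute value and its companion gains at most $x_j$. Thus

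$$\mathcal L(h+Dx,v)\le\mathcal L^0(h,v)-\langle X^0v,W\theta\rangle+6\gamma.\tag{12}$$

For $x=0$ the reverse inequality holds with $-6\gamma$ in place of $6\gamma$.

Let $v_0$ maximize $F$. It is independent of $W$, so it is likely that $\|W^TX^0v_0\|\le4U\sqrt{s/n}$. By (6),

$$V\ge\mathcal L(\hat h,v_0)\ge F^*-10\gamma.\tag{13}$$

*Step 4: the upper bound.* Let $\mathcal T$ be the set of $(h,x)\in\mathcal H\times[0,M/2]^J$ with $\|\theta\|=\alpha$. It is nonempty by (9). By (6) and (12), $V\le\Phi+6\gamma$, where

$$\Phi=\max_{\mathcal V}\min_{\mathcal T}\big[\mathcal L^0(h,v)-\langle X^0v,W\theta\rangle\big].$$

Given $(X^0,\varepsilon)$, inequality (8) compares $\Phi$ with

$$\phi=\max_{\mathcal V}\min_{\mathcal T}\big[\mathcal L^0(h,v)+a\langle g,X^0v\rangle-\|X^0v\|\langle g',\theta\rangle/\sqrt n\big],\qquad a=\alpha/\sqrt n\le1.$$

Let $x^0$ be the indicator vector of the positive coordinates of $Qg'$. The quantity $\langle g',Qx^0\rangle=\sum_j((Qg')_j)_+$ has mean at least $cs\sqrt\tau$ and is $C\sqrt{s\tau}$-Lipschitz in $g'$. So it is likely that $\langle g',Qx^0\rangle\ge cs\sqrt\tau$ and $\|g'\|\le2\sqrt s$. For a suitable $\kappa$ it follows that

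$$c\sqrt{s\tau}\le\|Qx^0\|\le C\sqrt{s\tau},\qquad\langle g',Qx^0\rangle\ge8\kappa\sqrt s\,\|Qx^0\|.$$

For each $h\in\mathcal H$, choose $t>0$ so that $\theta=B^Th+tQx^0$ has length $\alpha$. Then $\alpha/2\le t\|Qx^0\|\le2\alpha$. By (9), $t\le M/2$, so $(h,tx^0)\in\mathcal T$. Also

$$\langle g',\theta\rangle\ge4\kappa\alpha\sqrt s-2\sqrt{sR}\ge3\kappa\alpha\sqrt s.$$

Let $v_1$ maximize $F(v)+a\langle g,X^0v\rangle$ over $\mathcal V$, and put $u=X^0v_1$. We obtain

$$\phi\le F^*+a\langle g,u\rangle-3\kappa aU\sqrt s.$$

The function $F(v)-\langle X^0v,\varepsilon\rangle$ does not involve $\varepsilon$. Hence $u$ can be chosen as a function of $X^0$ and $\varepsilon+ag$, and it is then independent of $g-a\varepsilon$. So it is likely that $\langle g-a\varepsilon,u\rangle\le\kappa U\sqrt s$.

Next consider the event

$$\mathcal E=\Big\{\max_{v\in\mathcal V}\langle\varepsilon,X^0v\rangle\le15\sqrt L\,HU\Big\}.$$

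It depends only on $(X^0,\varepsilon)$. It is implied by (5) and (11), because $\langle\varepsilon,X^0v\rangle=\langle X^T\varepsilon,v\rangle-\langle W^T\varepsilon,B^Tv\rangle$. On $\mathcal E$, the first condition in (9) gives $a\langle\varepsilon,u\rangle\le\kappa U\sqrt s$. Adding the two bounds gives $\langle g,u\rangle\le2\kappa U\sqrt s$, and so

$$\phi\le F^*-\kappa aU\sqrt s=F^*-\kappa A\gamma.$$

Take $A>20/\kappa$. Apply (8) conditionally at the level $F^*-20\gamma$, and integrate over $\mathcal E$. This shows that

$$\Pr\{\mathcal E,\ \Phi>F^*-20\gamma\}\le Ce^{-c_1s}.$$

Outside these exceptional events $V\le F^*-14\gamma$, which contradicts (13). □

Lemma 1 now shows that a small error by itself forces the second inequality in (10).

THEOREM 1. *Assume* (A)–(C). *There is a constant $c>0$ such that, if*

$$R=\frac c{L^2}\min\Big\{\sqrt{sn},\ \frac{s^2}{n\tau},\ sM^2\tau,\ q\Big\}$$

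*is at least $s$, then with high probability every Dantzig solution, at every $\lambda\ge0$, satisfies $\|X\hat h\|^2+\|\hat h\|_\Sigma^2>R$.*

PROOF. Suppose that the inequality fails at some $\lambda$. Then $\psi(\lambda)^2\le R$. Lemma 1(d) gives $\lambda>1/4$, and Lemma 1(b) gives $\|f_{\lambda^-}\|\le C\sqrt R$. By (7),

$$\lambda\|\hat v\|_1=\langle X\hat v,\varepsilon-f_{\lambda^-}\rangle+\langle X\hat v,f_{\lambda^-}-X\hat h\rangle\le\lambda^-\|\hat v\|_1+C\sqrt R\,\|X\hat v\|.$$

Since $\lambda-\lambda^-\ge\lambda/(2L)$, (10) holds with $H=CL\sqrt R$. For small $c$ these $R$ and $H$ satisfy (9), and Proposition 1 excludes this. □

## 3. Lasso and Dantzig: the Toeplitz design

Now let $\Sigma_{ij}=\rho^{|i-j|}$ with $1/2\le\rho<1$. Put $\tau=1-\rho$, let $\nu=\lceil1/\tau\rceil$ be the correlation length, and assume $p\ge n\nu$. Call $S$ *separated* if its points are at least $3\nu$ apart and $K=S\cup(S-\nu)\cup(S+\nu)$ lies in $\{1,\ldots,p\}$.

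For separated $S$, conditions (A)–(C) hold with $C_0=7$ and $q=n$. For (A), the eigenvalues of $\Sigma$ are at least $\tau/2$. For (B), take $j'=j+1$ and use $|\Sigma_{ij}-\Sigma_{i,j+1}|\le2\tau\rho^{|i-j|}$ and $\rho^\nu\le1/e$. For (C), take $T=\{\nu,2\nu,\ldots,n\nu\}$. All constants in this section are therefore absolute.

*Weighted compatibility.* Since the restricted eigenvalues vanish as $\rho\to1$, we use a weighted compatibility inequality instead. The idea comes from the total variation bounds of Dalalyan, Hebiri and Lederer [4], and the proof uses an interpolating vector as in Ortelli and van de Geer [12]. Separation plays a similar role in Genzel, März and Seidel [7]. Define

$$\omega_i=\min\{1,\sqrt{\operatorname{dist}(i,K)/\nu}\},\qquad\|h\|_\omega=\sum_i\omega_i|h_i|,$$

$$\|h\|_*=\sqrt s\,\|h\|_\Sigma+\sqrt L\,\|h\|_\omega,\qquad\Delta(h)=\|h_K\|_1-\|h_{K^c}\|_1.$$

Note that $\|\beta^*\|_1-\|\beta^*+h\|_1\le\Delta(h)$.

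LEMMA 2. *Let $S$ be separated. For all $h$ and $a\in[0,1]$, we have $\|(\Sigma h)_K\|_1\le3\sqrt s\,\|h\|_\Sigma$ and*

$$\Delta(h)+a\|h\|_\omega\le3\|(\Sigma h)_K\|_1+Ca\sqrt{sL}\,\|h\|_\Sigma.\tag{14}$$

*With high probability, for all $h$,*

$$|\langle\varepsilon,Xh\rangle|\le C\|h\|_*,\qquad\big|\|Xh\|-\|h\|_\Sigma\big|+\|(X^TXh-\Sigma h)_K\|\le C\|h\|_*/\sqrt n.\tag{15}$$

PROOF. The matrix $\Sigma_{KK}$ is the covariance of a Markov chain whose neighboring correlations are at most $1/e$. Both it and its tridiagonal inverse have absolute row sums at most 3. Since $|K|=3s$, the first claim follows.

Let $z=\Sigma_{\cdot K}\Sigma_{KK}^{-1}\operatorname{sign}(h_K)$. Then

$$z_K=\operatorname{sign}(h_K),\qquad\langle z,h\rangle\le3\|(\Sigma h)_K\|_1,\qquad z^T\Sigma^{-1}z\le9s.$$

By the Markov property, the regression of predictor $i$ on $K$ involves only the nearest point of $K$ on each side. If its correlations with these points are $x$ and $y$ (zero for a missing point), the coefficients are nonnegative with sum $(x+y)/(1+xy)\le1$. Hence $|z_i|\le1$. Writing $\tilde z_i=\omega_iz_i$, we get

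$$\Delta(h)+a\|h\|_\omega\le\langle z-a\tilde z,h\rangle.$$

For any vector $y$, we have $y^T\Sigma^{-1}y=y_1^2+\sum_i(y_{i+1}-\rho y_i)^2/(1-\rho^2)$. Also

$$\tilde z_{i+1}-\rho\tilde z_i=\omega_{i+1}(z_{i+1}-\rho z_i)+\rho z_i(\omega_{i+1}-\omega_i).$$

Therefore

$$\tilde z^T\Sigma^{-1}\tilde z\le18s+2\nu\sum_i(\omega_{i+1}-\omega_i)^2\le18s+12s\sum_{d=1}^\nu\frac1d\le CsL.$$

Cauchy–Schwarz now gives (14).

For $\xi\sim\mathcal N(0,\Sigma)$, the variable $\zeta_i=\xi_i-E[\xi_i\mid\xi_K]$ has variance at most $4\omega_i^2$, and

$$\langle\xi,h\rangle\le\|\Sigma_{KK}^{-1/2}\xi_K\|\,\|h\|_\Sigma+\max_{i\notin K}|\zeta_i/\omega_i|\,\|h\|_\omega.$$

So the set $\{\Sigma^{1/2}h:\|h\|_*\le1\}$ has Gaussian width at most $C$ and radius at most $1/\sqrt s$. Conditioning on $\varepsilon$ and using concentration gives the first bound in (15).

For a standard Gaussian matrix $G$ with $n$ rows, the supremum of $|\|Gx\|-\sqrt n\|x\||$ over a set is at most $C(\text{width}+u\cdot\text{radius})$ with probability at least $1-e^{-u^2}$ (Liaw et al. [10], Theorem 1.4). Taking $u=\sqrt s$ bounds $|\|Xh\|-\|h\|_\Sigma|$ as claimed.

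Finally, apply that bound to $h\pm h'$, where $h'$ is supported on $K$ and $\|h'\|_\Sigma=\|h\|_*/\sqrt s$. Polarization gives $|\langle h',(X^TX-\Sigma)h\rangle|\le C\|h'\|\,\|h\|_*/\sqrt n$, which completes (15). □

We record what this implies for a Dantzig solution. Since $\beta^*+b_\lambda$ is feasible, $-\Delta(\hat h)\le\|b_\lambda\|_1$. So (14) with $a=1$ gives $\|\hat h\|_*\le CL\sqrt s\,\|\hat h\|_\Sigma+\sqrt L\,\|b_\lambda\|_1$. Combining this with (4), (15) and $\|X^TX\hat h\|_\infty\le\lambda+3\sqrt L$ yields

$$\|\hat h\|_\Sigma\le2\|X\hat h\|+C\sqrt{L/n}\,\|b_\lambda\|_1,\tag{16}$$

$$\|(\Sigma\hat h)_K\|_1\le Cs(\lambda+\sqrt L)+CsL\|X\hat h\|/\sqrt n+C\sqrt{sL/n}\,\|b_\lambda\|_1.\tag{17}$$

*Lasso versus Dantzig: separated supports.* We can now compare the two methods on the same data.

THEOREM 2. *Let $S$ be separated. There are absolute constants $A,C,c>0$ such that the following hold with high probability.*

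(a) *At $\lambda=A\sqrt L$, every Lasso solution has $\|X\hat h\|^2+\|\hat h\|_\Sigma^2\le CsL^2$.*

(b) *At every $\lambda\ge0$, every Dantzig solution has*

$$\|X\hat h\|^2\ge\frac c{L^2}\min\Big\{\sqrt{sn},\ \frac{s^2}{n\tau},\ sM^2\tau\Big\},$$

*provided the right side is at least $s$.*

(c) *If $\tau\le cs/(nL^2)$, then at every $\lambda\ge\sqrt{2L}$, every Dantzig solution has*

$$\|X\hat h\|^2\ge c\min\{n/L^3,\ sM^2\tau\},$$

*provided the right side is at least $s$.*

PROOF. (a) Optimality gives $\frac12\|X\hat h\|^2\le\langle\varepsilon,X\hat h\rangle+\lambda\Delta(\hat h)$. Let $A$ exceed the constant in (15) by one. By (14) with $a=1$,

$$\tfrac12\|X\hat h\|^2+\|\hat h\|_*\le A\sqrt s\,\|\hat h\|_\Sigma+\lambda\big(\Delta(\hat h)+\|\hat h\|_\omega\big)\le CL\sqrt s\,\|\hat h\|_\Sigma.$$

Now (4) and (15) give $\|\hat h\|_\Sigma\le2\|X\hat h\|$, and the claim follows.

(b) Suppose that $\|X\hat h\|^2\le R$, where $s\le R\le n/L^3$. Then $\psi(\lambda)^2\le R$, so Lemma 1 gives $\lambda>1/4$ and $\|b_\lambda\|_1\le CLR$. By (16),

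$$\|X\hat h\|^2+\|\hat h\|_\Sigma^2\le CR.\tag{18}$$

If $R$ is the right side of (b) and $c$ is small, this contradicts Theorem 1.

(c) Let $R$ be the right side and suppose that $\|X\hat h\|^2\le R$, so that (18) holds. By Lemma 1(b) and (c), both $\|b_\lambda\|_1$ and $\|b_{\lambda^-}\|_1$ are at most $CL^{3/2}\le Cs\sqrt L$. Then (17) and (14) with $a=0$ give $\Delta(\hat h)\le Cs\lambda$. Taking $h=b_{\lambda^-}$ in (6), we find

$$(\lambda-\lambda^-)\|\hat v\|_1\le\|\beta^*\|_1+\|b_{\lambda^-}\|_1-V\le Cs\lambda.$$

Thus $\|\hat v\|_1\le CsL$.

By (A) and (18), $\hat\beta_j\ne0$ for at least half of the $j\in S$. For these $j$, (7) gives $|X_j^TX\hat v|=1$. Since $\|X_S\|_{\rm op}\le C$ by (15), we get $\|X\hat v\|\ge\sqrt s/C$. So (10) holds with $CR$ in place of $R$ and $H=CL\sqrt s$. For small $c$ these values satisfy (9), contradicting Proposition 1. □

*Dantzig at its best: random supports.* It remains to show that the square root is the true rate. As in the simulations of [11], we draw the support at random. The tuning that achieves the rate lets Dantzig fit a substantial amount of noise. Moving weight to companions then enlarges the noise that must be fitted, and this supplies the quadratic cost that (3) otherwise lacks.

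THEOREM 3. *Let $S$ be a uniformly random set of size $s$, independent of $(X,\varepsilon)$, with arbitrary coefficients on $S$. Suppose that $p\ge n^3\nu$ and $s\le cn/L^{14}$ for a small absolute constant $c$. There is a value of $\lambda$, depending only on $X$ and $s$, such that with high probability $S$ is separated and every Dantzig solution has*

$$\|X\hat h\|^2\le CL^7\sqrt{sn}.$$

PROOF. *Step 1: the pure noise problem.* Put $N=\sqrt{sn}$, and let $\lambda$ be the largest point of $\Lambda$ with $m(\lambda)\ge N$. By Lemma 1, with high probability this point exists and

$$1/5\le\lambda\le4\sqrt L,\qquad cN\le\psi(\lambda)^2\le\psi(\lambda^-)^2\le CN,\qquad\|b_\lambda\|_1\le CLN.$$

Let $V_0$ be the value of (3) with response $\varepsilon$. For any $b$ feasible in that problem, the projection property gives $\psi(\lambda)^2\le\langle f_\lambda,Xb\rangle\le7\sqrt L\,\|b\|_1$. Hence

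$$cN/\sqrt L\le V_0\le CLN.$$

By duality, $V_0$ is the maximum of $\langle Xv,\varepsilon\rangle-\lambda\|v\|_1$ subject to $\|X^TXv\|_\infty\le1$. Choose a maximizer $v^0$ with at most $n$ nonzero entries, by taking a basic minimal $\ell_1$ representation of $Xv^0$. Since $V_0\ge0$,

$$\lambda\|v^0\|_1\le\langle Xv^0,\varepsilon\rangle\le\lambda^-\|v^0\|_1+\psi(\lambda^-)\|Xv^0\|.$$

Together with $\|Xv^0\|^2\le\|v^0\|_1$, this gives $\|Xv^0\|\le U$, where $U=C_2L\sqrt N$ for a constant $C_2$.

Let $O=\{i:\operatorname{dist}(i,S)\ge\nu\}$. Since $v^0$ is independent of $S$, with probability at least $1-Cns\nu/p\ge1-C/n$ the set $S$ is separated and $v^0$ is supported on $O$. Define

$$\Psi(\xi)=\max\{\langle Xv,\xi\rangle-\lambda\|v\|_1:\ \operatorname{supp}v\subseteq O,\ \|X_O^TXv\|_\infty\le1,\ \|Xv\|\le U\}.$$

This function is convex and $U$-Lipschitz, with $\Psi(0)=0$ and $\Psi(\varepsilon)\ge V_0$. For fixed $\lambda$ it depends only on $X_O$.

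*Step 2: isolating the error near $S$.* Write $\hat h=h^O+w$, where $h^O$ is supported on $O$ and $w$ lies in $\mathcal W=\{w:(\Sigma w)_O=0\}$. By the Markov property, $w$ vanishes on $O\setminus K$. Therefore

$$\|\beta^*\|_1+\|h^O\|_1-\Delta(w)\le\|\hat\beta\|_1\le\|\beta^*\|_1+V_0.$$

Feasibility of $\hat\beta$ gives $\Psi(\varepsilon-Xw)\le\|h^O\|_1$. Hence

$$\Psi(\varepsilon-Xw)-\Psi(\varepsilon)\le\Delta(w).\tag{19}$$

By Lemma 2, $\|h^O\|_1\le CLN+9\|w\|_*$ and $\|Xw\|\le C\|w\|_*/\sqrt s$. Inserting these in $\|X\hat h\|^2\le7\sqrt L\,\|h^O\|_1+\|X\hat h\|\|Xw\|$ yields

$$\|X\hat h\|^2\le CL^{3/2}N+C\|w\|_*^2/s.\tag{20}$$

For $j\in S$, the Markov property gives $(\Sigma w)_j=(\Sigma\hat h)_j-\eta[(\Sigma\hat h)_{j-\nu}+(\Sigma\hat h)_{j+\nu}]$ with $0\le\eta\le1/2$. So (17) implies

$$\|(\Sigma w)_K\|_1\le\|(\Sigma\hat h)_K\|_1\le CsL^{3/2}+CsL\|X\hat h\|/\sqrt n.\tag{21}$$

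Let $t=C_3L^{7/2}\sqrt{sN}$ with $C_3$ large. Our assumption on $s$ ensures that $t\le\sqrt{sn}$. By (20), it suffices to prove $\|w\|_*\le t$.

*Step 3: curvature of $\Psi$.* Fix $S$, $X_O$ and a point $\lambda$ of $\Lambda$. The vectors $Xz$, $z\in\mathcal W$, are jointly independent of $X_O$. Put

$$\sigma_z=(1+\|z\|_\Sigma^2/n)^{1/2},\qquad\xi_z=(\varepsilon-Xz)/\sigma_z.$$

Each $\xi_z$ is standard Gaussian. The coordinates of $\xi_z-\xi_{z'}$ have standard deviation at most $\|z-z'\|_\Sigma/\sqrt n$, because projection onto a ball is a contraction.

We follow an argument of Schechtman [13]. The sum and the difference of $\xi_z$ and $\xi_{z'}$ are independent. Given the sum, $\Psi(\xi_z)-\Psi(\xi_{z'})$ is an odd, $U$-Lipschitz function of the difference. It is therefore sub-Gaussian with parameter $U\|z-z'\|_\Sigma/\sqrt n$.

By the majorizing measure theorem ([10], Theorem 4.1), a process whose increments are sub-Gaussian in the Euclidean distance oscillates by at most $C(\text{width}+u\cdot\text{diameter})$ with probability at least $1-e^{-u^2}$. Use the width bound from the proof of Lemma 2, take $u=\sqrt s$, and take a union bound over $\Lambda$. With high probability,

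$$\Psi(\xi_z)\ge\Psi(\varepsilon)-CUt/\sqrt n\qquad\text{for all }z\in\mathcal W\text{ with }\|z\|_*\le t.$$

For these $z$ we have $\|z\|_\Sigma^2\le n$. Convexity and $\Psi(0)=0$ give $\Psi(\varepsilon-Xz)\ge\sigma_z\Psi(\xi_z)$. Consequently,

$$\Psi(\varepsilon-Xz)-\Psi(\varepsilon)\ge\frac{cN}{n\sqrt L}\|z\|_\Sigma^2-C_4\frac{Ut}{\sqrt n},\tag{22}$$

where $c$ and $C_4$ do not depend on $C_3$.

*Step 4: conclusion.* Suppose that $\|w\|_*>t$, and put $z=tw/\|w\|_*$. By convexity, (19) also holds for $z$. By (20), $t\|X\hat h\|/\|w\|_*\le C\sqrt n$, so (21) gives $\|(\Sigma z)_K\|_1\le CsL^{3/2}$.

Apply (14) to $z$ with $a=2C_4U\sqrt{L/n}\le1$, and use $\sqrt L\,\|z\|_\omega=t-\sqrt s\,\|z\|_\Sigma$. This gives

$$\Delta(z)\le CsL^{3/2}+CUL\sqrt{s/n}\,\|z\|_\Sigma-2C_4Ut/\sqrt n.$$

Combining this with (19) and (22), and maximizing over $\|z\|_\Sigma$, we get

$$C_4\frac{Ut}{\sqrt n}\le CsL^{3/2}+CUL\sqrt{s/n}\,\|z\|_\Sigma-\frac{cN}{n\sqrt L}\|z\|_\Sigma^2\le CsL^{9/2}.$$

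The left side equals $C_2C_3C_4sL^{9/2}$. This is a contradiction for large $C_3$. □

## 4. Concluding remarks

In the setting of Theorem 3, the optimally tuned Dantzig has MSE $\sqrt{s/n}$, up to logarithms, whenever

$$1-\rho\le(s/n)^{3/2}\qquad\text{and}\qquad M^2(1-\rho)\ge\sqrt{n/s}.$$

The Lasso keeps the rate $s/n$ for every correlation and every signal strength. This gives a precise form to the interplay between correlation and signal strength noticed in [11].

The coefficients need not be large. Take $s\asymp\sqrt n$, $1-\rho=n^{-3/4}$, $p=n^4$ and $M=\sqrt n$, which corresponds to unit coefficients on predictors of unit variance. Up to logarithms, the Lasso then has MSE at most $n^{-1/2}$, while the best point of the Dantzig path has MSE $n^{-1/4}$. The gap between Theorem 2(c) and Theorem 3 also agrees with the finding in [11] that the universal threshold predicts worse than a value selected from the path.

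Our results have limits. They need $\rho\to1$, as the bounds of [1] show they must, so they explain the small simulations of [11] only qualitatively. The columns are standardized in expectation rather than exactly. We have not optimized the logarithms, and we do not claim that the terms $s^2/(n\tau)$ and $sM^2\tau$ are sharp. The rate of L2Boosting, the third cousin, on this design is left open.
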